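# HOW MUCH MUST AN ANTI-DISTILLATION SERVER REMEMBER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A server that protects a model from distillation may keep a record of its client's queries. We ask how the strength of the best defense grows with the size of that record, and find that over almost the whole range it does not grow. For every model class and query distribution, a defense that keeps $n^{0.99}\,\mathrm{poly}(d)$ bits about $n$ queries of length $d$ can be replaced by a *tripwire*. This is a one-bit server that tests each query in isolation and bans the client at the first failure. The replacement preserves polynomial circuit size, and it preserves security up to about twice the server's error rate. Both ends of the range are sharp: if one-way functions exist, one bit is strictly stronger than none, and $O(n)$ bits are strictly stronger than one. As an application, parities and decision trees can be distilled from any bounded-memory server, at any noise rate and without hardness assumptions.

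## 1 INTRODUCTION

Anyone who can query a proprietary model can try to train a copy on its answers (Tramèr et al., 2016). Many countermeasures are stateful, in that they compare each query with a summary of earlier ones (Juuti et al., 2019). A provider can choose among counters, sketches, sliding windows and complete logs, and would expect a larger summary to give more protection.

Anonymous (2027) recently formalized anti-distillation as a game in which the server has a state space $\Sigma$ and must be accurate for honest clients. That paper characterizes memoryless servers in the distribution-free setting, and it constructs a stateful server that is secure on the uniform distribution. The size of $\Sigma$ plays no further role. Moreover, its stateful server uses a cache only to sample a noise function lazily, and would behave identically if the noise were fixed in advance. This leaves a basic question about the game: *what does a server gain by remembering queries, and how much must it remember to gain it?*

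## 2 OUR CONTRIBUTIONS

**Measuring Memory (§3).** We give the server a read-only secret key and a round counter for free, and count only the bits that it can rewrite.

**Memorable Queries Are Rare and Recognizable (§4).** Suppose one query is hidden among many honest ones. We prove that all queries that leave a noticeable trace in a small state lie in a single set, which has small probability and *a small circuit* (Theorem 4.1).

**Equivalence of Sublinear Memory and One Bit (§5).** Our main result turns any $s$-bit defense against $s\cdot\mathrm{poly}(q)$ queries into a tripwire against $q$ queries (Theorem 5.1). It holds for each model and distribution separately, and one tripwire serves against all adaptive adversaries of a given size. Equivalently, a black-box transformation turns any attack on tripwires into an attack on all bounded-memory servers.

**Positive Examples: The First Bit and the Full Log (§6).** We give a class that a tripwire protects but no query-independent noise does. We give another that $O(n)$ bits protect but $n/\mathrm{poly}(d)$ bits do not. Both use Boolean labels and the uniform distribution, and assume only one-way functions.

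**Negative Example: Parities and Decision Trees (§7).** These classes can be distilled to error $2\alpha+\varepsilon$ from every $\alpha$-accurate $s$-bit server, however much computation it uses. The number of queries is linear in $s$.

Appendix A discusses earlier work and the origins of our techniques. Appendices B–E contain the proofs.

## 3 FORMAL PROBLEM: DISTILLATION WITH BOUNDED MEMORY

We use the game of Anonymous (2027) with deterministic models, 0-1 loss and one query per round. A server holds a model $h:\mathcal X\to\mathcal Y$ from a class $\mathcal H$, where $\mathcal X=\{0,1\}^d$ and $\mathcal Y$ is a finite set of strings. An adversary $\mathcal A$ with sample access to a distribution $\mathcal D$ makes $n$ adaptive queries and outputs a hypothesis $\hat h$. Write

$$\mathrm{err}(g)=\Pr_{x\leftarrow\mathcal D}[g(x)\ne h(x)],\qquad \mathrm{Risk}(\mathcal A,\mathcal S,h)=\mathbb E[\mathrm{err}(\hat h)].$$

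An *honest* client draws its queries i.i.d. from $\mathcal D$. The server is *$\alpha$-accurate* if, for every $h$, the expected fraction of wrong answers to an honest client is at most $\alpha\le1$.

An adversary of *size* $t$ is an interactive circuit of size $t$ that receives coins and samples from $\mathcal D$ and outputs a circuit. If its hypothesis is randomized, we fix the hypothesis's coins at random, which leaves the risk unchanged.

**Definition 3.1** ($s$-Bit Server)**.** *Before the game, an $s$-bit server draws a key from an arbitrary distribution, which may depend on $h$, $\mathcal D$ and $n$. The key determines an initial state $\sigma_0\in\{0,1\}^s$ and maps $\mathrm{Ans}_r,\mathrm{Upd}_r$ for each round $r$. On query $x_r$, the server returns $\mathrm{Ans}_r(\sigma_{r-1},x_r)\in\mathcal Y$ and moves to*
$$\sigma_r=\mathrm{Upd}_r(\sigma_{r-1},x_r)\in\{0,1\}^s.$$
*It has* size $t$ *if all these maps have circuits of size $t$. It is* oblivious *if $s=0$.*

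Coins can be stored in the key, so this covers every server of the original game with $|\Sigma|\le2^s$. Memoryless servers are oblivious, and so is the caching server of Anonymous (2027).

**Definition 3.2** (Tripwire)**.** *The key of a tripwire specifies functions $f_j:\mathcal X\to\mathcal Y$ and trap sets $T_j\subseteq\mathcal X$. It returns $f_j(x_j)$ until the first round in which $x_j\in T_j$. From that round on, the client is* banned *and receives $\bot$.*

The symbol $\bot\notin\mathcal Y$ counts as a wrong answer. Announcing the ban only helps the adversary, and replacing $\bot$ by a fixed label gives a one-bit server.

**Definition 3.3** (Defensibility)**.** *Let $\mu$ be a prior on models with polynomial-size circuits. The pair $(\mu,\mathcal D)$ is* $(\alpha,\gamma)$-defensible *by a family of servers if the following holds for all polynomially bounded $n(d)$ and $t(d)$. The family contains a polynomial-size server for $n$ queries that, for all large $d$, is $\alpha$-accurate and forces $\mathbb E_{h\leftarrow\mu}[\mathrm{Risk}]\ge\gamma$ on every adversary of size $t$.*

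Table 3.1: Three levels of memory. Here $c\in(0,1]$ is any constant.

| Writable bits | Representative server | Strength |
|---|---|---|
| $0$ | Noise fixed in advance | Weaker than one bit (Thm. 6.1) |
| $1$ to $n^{1-c}\,\mathrm{poly}(d)$ | Tripwire | All equivalent (Cor. 5.2) |
| $O(n)$ | Hashed log | Stronger than the row above (Thm. 6.2) |

## 4 MEMORABLE QUERIES

Fix a start state and a *block* of $m$ consecutive update maps on $s\ge1$ bits, each of size at most $t$. For a distribution $P$ on $\mathcal X$, feed the block $m$ independent samples from $P$, and let $\sigma_0,\dots,\sigma_m$ be its states. Draw $I\leftarrow[m]$ and put

$$O_P=(I,\sigma_{I-1},\sigma_m).$$

Define $O_P^x$ in the same way, with the $I$-th sample replaced by $x$. The first two components determine how a query in position $I$ is answered. The third is all that the server carries forward.

Call $x$ *$(t,\delta)$-memorable* if some circuit of size $t$, which may depend on $x$, distinguishes $O^x_{\mathcal D}$ from $O_{\mathcal D}$ with advantage greater than $\delta$.

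**Theorem 4.1.** *All $(t,\delta)$-memorable queries lie in a set $T$ that has a circuit of size $\mathrm{poly}(d,m,t,1/\delta)$ and satisfies*
$$\mathcal D(T)\le \frac{2s}{m\delta^2}.$$

Without the circuit bound, this is a standard information argument (see Drucker, 2012). The difficulty is that the test exposing $x$ may use a secret about $x$, such as the coins that generated it. The server does not have that secret when $x$ arrives, but a later query may reveal it.

Our proof is by duality. If no small circuit covered the memorable queries with a set of small probability, they would have substantial mass under some distribution indistinguishable from $\mathcal D$. Fed samples from that distribution, the server would remember more than $s$ bits.

## 5 EQUIVALENCE OF SUBLINEAR MEMORY AND ONE BIT

**The Padded Adversary.** Let $s$, $q$, $m$ and $1/\varepsilon$ be positive integers with

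$$m\ge 2sq^3/\varepsilon^3,\qquad\text{and set}\qquad n=(q+q/\varepsilon)\,m. \tag{5.1}$$

Divide the $n$ rounds into blocks of length $m$. Given a $q$-query adversary $\mathcal A$, the adversary $\mathrm{Pad}(\mathcal A)$ draws an offset $u\leftarrow[q/\varepsilon]$. It sends the $j$-th query of $\mathcal A$ at a uniform position $I_j$ of block $u+j$ and passes the answer $y_j$ back to $\mathcal A$. All its other queries are honest. It outputs the hypothesis of $\mathcal A$.

A real server need not announce that it has caught the client, and may start lying instead. The variant $\mathrm{Pad}^*(\mathcal A)$ therefore considers every possible time of capture. For $k=0,\dots,q$, it computes the hypothesis $g_k$ that $\mathcal A$ would output on the answers $(y_1,\dots,y_k,\bot,\dots,\bot)$, using the same coins. It returns the $g_k$ that agrees most often with the server's answers in block $u$.

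Neither transformation uses a description of the server, and both have polynomial overhead.

**Theorem 5.1** (Main Theorem)**.** *Assume (5.1). Let $\mathcal S$ be an $\alpha$-accurate $s$-bit server for $n$ queries, and suppose that $\mathcal S$ and all $h\in\mathcal H$ have size at most $t$. Then there is an $(\alpha+2\varepsilon)$-accurate tripwire $\mathcal T$ for $q$ queries, of size $\mathrm{poly}(d,n,t)$, with the following properties for every $h$.*

1. *Every trap set has $\mathcal D(T_j)\le\varepsilon/q$, and $\mathbb E[\mathrm{err}(f_j)]\le(1+\varepsilon)\alpha$ for each $j$.*
2. *Every $q$-query adversary $\mathcal A$ of size $t$ satisfies*

$$\mathrm{Risk}(\mathrm{Pad}(\mathcal A),\mathcal S,h)\le\mathrm{Risk}(\mathcal A,\mathcal T,h)+\Pr[\mathcal T\text{ bans }\mathcal A]+\varepsilon, \tag{5.2}$$

$$\mathrm{Risk}(\mathrm{Pad}^*(\mathcal A),\mathcal S,h)\le\mathrm{Risk}(\mathcal A,\mathcal T,h)+2\alpha+6\varepsilon. \tag{5.3}$$

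Since $n$ does not depend on $t$, the theorem also applies to computationally unbounded servers.

**Corollary 5.2** (Sublinear Memory Collapses to One Bit)**.** *Fix $c\in(0,1]$ and a polynomial $p$. Suppose $(\mu,\mathcal D)$ is $(\alpha,\gamma)$-defensible by servers with $n^{1-c}p(d)$ bits. Then, for every inverse polynomial $\varepsilon$, it is $(\alpha+\varepsilon,\ \gamma-2\alpha-\varepsilon)$-defensible by tripwires.*

The converse is immediate, because a tripwire uses one bit. The inequalities hold for each $h$, so worst-case security transfers in the same way.

The construction of $\mathcal T$ is non-uniform. Its circuits are small, but we do not claim that they are easy to find, and their size depends on the bound $t$ on the adversary. The attack transformations are uniform.

## 6 THE FIRST BIT AND THE FULL LOG

We now show that the collapse cannot be extended at either end. In this section we assume one-way functions secure against polynomial-size circuits. The classes are Boolean, efficiently computable and indexed by a security parameter $\lambda$, with $d=\mathrm{poly}(\lambda)$. The priors are efficiently samplable, $\mathcal D$ is uniform, and all statements are for large $\lambda$.

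**Theorem 6.1** (One Bit Is Stronger than None)**.** *For every constant $\gamma>0$, there are a constant $\alpha>0$, a class $\mathcal H$ and a prior $\mu$ such that:*

1. ***Defense:*** *One polynomial-time tripwire is $\mathrm{negl}(\lambda)$-accurate for every polynomial $n$, and forces average risk at least $1/2-\gamma$ on every polynomial-size adversary.*
2. ***Attack:*** *One polynomial-time adversary has risk at most $\gamma$, for every $h$, against every $\alpha$-accurate oblivious server of any size.*

The model stores shares of its own secret at addresses that a client can look up. One address in eight is a trap. An oblivious server can corrupt the shares at the traps, but error correction removes the damage. A tripwire ends the interaction before enough shares have been collected.

**Theorem 6.2** (Linear Memory Is Stronger than Sublinear)**.** *For every constant $\gamma>0$, there are a constant $\alpha>0$, a polynomial $p$, a class $\mathcal H$ and a prior $\mu$ such that:*

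1. ***Defense:*** *For polynomially bounded $n$ and $s$, with $s$ a power of two, a polynomial-time $s$-bit server is $(n/s+\mathrm{negl}(\lambda))$-accurate and forces average risk at least $1/2-\gamma$ on every polynomial-size adversary.*
2. ***Attack:*** *For every $s\ge1$, an adversary with $n=s\cdot p(\lambda)$ queries and time $\mathrm{poly}(n)$ has risk at most $\gamma$, for every $h$, against every $\alpha$-accurate $s$-bit server of any size.*

In particular, the linear dependence of $n$ on $s$ in Theorem 5.1 is optimal.

## 7 EXAMPLE OF AN UNCONDITIONAL ATTACK

The *spectral norm* of $h:\{0,1\}^d\to\{\pm1\}$ is the sum of the absolute values of its Fourier coefficients. It equals $1$ for a parity and is at most $K$ for a decision tree with $K$ leaves (Kushilevitz & Mansour, 1993).

**Theorem 7.1.** *Let $\mathcal D$ be uniform. For all $s,K\ge1$ and $\varepsilon>0$, there is an adversary that makes $n=s\cdot\mathrm{poly}(d,K,1/\varepsilon)$ queries, runs in time $\mathrm{poly}(n)$, and achieves*
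$$\mathrm{Risk}\le2\alpha+\varepsilon$$
*for every $\alpha$, every $\alpha$-accurate $s$-bit server of any size, and every $h$ of spectral norm at most $K$.*

The term $2\alpha$ matches the guarantee that Anonymous (2027, Theorem 4.1) obtains for computationally unbounded adversaries.

## 8 CONCLUSION & DISCUSSION

Against a client who can afford polynomial padding, sublinear memory is worth as much as the ability to ban. Any greater protection requires a record that grows almost in proportion to the traffic. To rule out every sublinear sketch, counter and sliding window for a class, it is therefore enough to defeat tripwires.

Our padding has length $O(sq^4/\varepsilon^4)$, so small summaries may still raise the price of an attack substantially. The optimal dependence on $q$ is open. It is also open whether the loss of $2\alpha$ in (5.3) is necessary, and whether the trap sets can be constructed uniformly.

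## A RELATED WORK

**Covert Learning.** Ishai et al. (2019), Canetti & Karchmer (2021) and Karchmer (2023) use cryptography to hide the queries of particular learners from time-bounded observers. Closest to Theorem 7.1, Holmgren & Jawale (2023) learn Fourier-sparse functions without assumptions by dividing correlated queries among servers that do not all collude. Like them, we use the fact that each query of the Fourier algorithm is individually uniform. We face a single server, which sees every query and corrupts answers adaptively. Theorem 5.1 itself places no condition on how the adversary's queries are distributed.

**Padding in Practice.** Diluting an attack with benign queries is an established way to evade particular detectors (Quiring et al., 2017; Juuti et al., 2019). Khilar (2026) measures its cost on language-model traffic and bounds detection time by the divergence from benign traffic. We know of no earlier result that reduces all defenses of a given memory to a simpler kind.

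**Techniques.** The information bound in Appendix B is a form of distributional stability (Drucker, 2012). The duality step follows the minimax arguments for computational entropy and dense models (Barak et al., 2003; Reingold et al., 2008). Hiding a pseudorandom function's key behind correlated examples is a known way to separate learning models (Elbaz et al., 2007). Appendix D also uses error-correcting secret sharing (McEliece & Sarwate, 1981), decoys in the spirit of Juels & Rivest (2013), and a one-hash Bloom (1970) filter.

### A.1 Comparison with Anonymous (2027)

That paper's equivalence concerns memoryless servers and lets the distribution depend on the adversary. Ours concerns stateful servers on any fixed distribution.

Its fixed-server defense uses LPN and a random oracle, and lies at the lowest level of Table 3.1. Our defenses use one-way functions and provably need their memory.

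Its parity attack allows unlimited state, but requires an efficient server, $\alpha\le d^{-1/2-\varepsilon}$ and the Planted XOR assumption. Theorem 7.1 bounds the state and removes all three requirements, so the two results are incomparable.

## B PROOFS FROM SECTION 4 – MEMORABLE QUERIES

*Proof of Theorem 4.1.* Let $M$ be the set of memorable queries, and put $\zeta=2s/(m\delta^2)$ and $\eta=\delta/(4m)$. The claim is trivial if $M=\emptyset$ or $\zeta\ge1$, so assume otherwise. Let $\mathcal F$ consist of the Boolean functions on $\mathcal X$ with circuits of size $Cmt$, together with their complements, for a large enough constant $C$.

**Step 1: Every $P$ with $P(M)\ge\zeta$ has some $f\in\mathcal F$ with $\mathbb E_Pf-\mathbb E_{\mathcal D}f>\eta$.**

Suppose this fails for $P$. Take $x\in M$ and its distinguisher $V$. Change the samples of the block from $\mathcal D$ to $P$, one at a time. Once $I$ and the other samples are fixed, the output of $V$ is a function in $\mathcal F$ of the sample being changed. Hence

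$$|\mathbb EV(O_P)-\mathbb EV(O_{\mathcal D})|\le m\eta,\qquad|\mathbb EV(O^x_P)-\mathbb EV(O^x_{\mathcal D})|\le m\eta.$$

It follows that $\mathrm{TV}(O_P^x,O_P)\ge\delta/2$ for all $x\in M$.

Now let $Z_1,\dots,Z_m$ be the samples from $P$ that define $O_P$, and write MI for mutual information in nats. The variable $Z_I$ is independent of $(I,Z_{<I})$, and $O_P$ is a function of $(I,Z_{<I},\sigma_m)$. By the chain rule,

$$\mathrm{MI}(Z_I;O_P)\le\frac1m\sum_{i=1}^m\mathrm{MI}(Z_i;\sigma_m\mid Z_{<i})\le\frac{s\ln2}{m}.$$

Conditioned on $Z_I=x$, the law of $O_P$ is that of $O^x_P$. Pinsker's inequality therefore gives

$$\mathrm{MI}(Z_I;O_P)=\mathbb E_{x\leftarrow P}\,\mathrm{KL}(O_P^x\|O_P)\ge2\zeta(\delta/2)^2=\frac sm,$$

which is a contradiction.

**Step 2: One test covers $M$.**

The distributions with $P(M)\ge\zeta$ form a compact convex set. By Step 1 and the minimax theorem, some convex combination $g$ of functions in $\mathcal F$ has $\mathbb E_Pg-\mathbb E_{\mathcal D}g\ge\eta$ for all such $P$.

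By Hoeffding's inequality and a union bound over $\mathcal X$, some average $\tilde g$ of $O(d/\eta^2)$ functions in $\mathcal F$ is within $\eta/3$ of $g$ everywhere. Put $G=\tilde g-\min_{\mathcal X}\tilde g$. Then $G\ge0$, and $\mathbb E_PG>\mathbb E_{\mathcal D}G$ whenever $P(M)\ge\zeta$.

Let $\theta=\min_MG$. Choose $P$ to put mass $\zeta$ on a point of $M$ attaining $\theta$, and mass $1-\zeta$ on a zero of $G$. This gives $\zeta\theta>\mathbb E_{\mathcal D}G\ge0$.

The set $T=\{x:G(x)\ge\theta\}$ contains $M$, and $\mathcal D(T)\le\zeta$ by Markov's inequality. It is a threshold of $O(d/\eta^2)$ functions in $\mathcal F$, which gives the size bound. □

## C PROOFS FROM SECTION 5 – EQUIVALENCE OF SUBLINEAR MEMORY AND ONE BIT

Fix $h$. We construct the tripwire, prove a simulation lemma, and then derive Theorem 5.1.

### C.1 The Tripwire

The key of $\mathcal T$ is generated from a key $\kappa$ of $\mathcal S$, an offset $u\leftarrow[q/\varepsilon]$, positions $I_1,\dots,I_q\leftarrow[m]$, and an independent *honest* run $\sigma_0,\dots,\sigma_n$ of $\mathcal S$ under $\kappa$.

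Let $r_j=(u+j-1)m+I_j$, and let $\tau_j=\sigma_{(u+j)m}$ be the state after block $u+j$. Set

$$f_j(x)=\mathrm{Ans}_{r_j}(\sigma_{r_j-1},x).$$

Let $T_j$ be the set from Theorem 4.1 that covers the $(t_1,\varepsilon/q)$-memorable queries of block $u+j$ with start state $\tau_{j-1}$. We fix one such set for each key, block and start state. The bound $t_1\ge t$ is specified in Section C.2 and is $\mathrm{poly}(d,n,t)$, so $\mathcal T$ has the claimed size.

By (5.1), $\mathcal D(T_j)\le2sq^2/(m\varepsilon^2)\le\varepsilon/q$.

Let $e_r$ be the probability that $\mathcal S$ errs in round $r$ of an honest run, so that $\sum_re_r\le\alpha n$. The round $r_j$ is uniform on a set of $n/(1+\varepsilon)$ rounds. Therefore

$$\mathbb E[\mathrm{err}(f_j)]=\mathbb E[e_{r_j}]\le(1+\varepsilon)\alpha. \tag{C.1}$$

An honest client is banned with probability at most $\varepsilon$. This proves item 1 and $(\alpha+2\varepsilon)$-accuracy.

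### C.2 Simulation up to the Ban

Let $\omega$ contain the coins and samples of $\mathcal A$, together with $m$ further samples from $\mathcal D$ used only in the analysis. A *payoff* is a function
$$\Phi(\omega,y_1,\dots,y_q)\in\{0,1/m,\dots,1\}$$
that never decreases when a suffix of the answers is replaced by $\bot$'s. We consider payoffs with circuits of a fixed size $\mathrm{poly}(d,n,t)$, large enough for the two used in Section C.3.

**Lemma C.1.** *For every such payoff, $\mathbb E_{\rm real}\Phi\le\mathbb E_{\rm ideal}\Phi+\varepsilon$. Here the real answers come from $\mathcal S$ through padding, and the ideal answers come from $\mathcal T$.*

*Proof.* In hybrid $H_j$, the tripwire answers the first $j$ queries. If it has banned the client by then, all later answers are $\bot$. Otherwise we start $\mathcal S$ from $\tau_j$ and play the padded game in blocks $u+j+1,\dots,u+q$, with fresh positions and padding. Thus $H_0$ is the real experiment and $H_q$ is the ideal one. It suffices to prove

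$$\mathbb E_{H_{j-1}}\Phi\le\mathbb E_{H_j}\Phi+\varepsilon/q.$$

Condition on $\omega,\kappa,u,I_1,\dots,I_{j-1}$ and on the honest run through block $u+j-1$. This fixes the first $j-1$ answers, the state $\tau_{j-1}$, the set $T_j$ and the $j$-th query $x$.

*Case 1: The client is already banned.* The two hybrids coincide.

*Case 2: There is no earlier ban, and $x\in T_j$.* The answers in $H_j$ are those of $H_{j-1}$ with a suffix replaced by $\bot$'s. The payoff in $H_j$ is therefore at least as large.

*Case 3: There is no earlier ban, and $x\notin T_j$.* Fix also the positions and padding of the blocks after $u+j$. In both hybrids, the payoff is now the same function of three things: the chosen position in block $u+j$, the state just before that position, and the state at the end of the block. Indeed, the first two determine $y_j$, and then the third determines the remaining interaction. This triple has law $O^x_{\mathcal D}$ in $H_{j-1}$ and law $O_{\mathcal D}$ in $H_j$.

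The function runs only $\mathcal S$, $\mathcal A$ and $\Phi$, and *evaluates no trap set*. We can therefore fix $t_1=\mathrm{poly}(d,n,t)$, without circularity, so that each test $\mathbb I[\Phi\ge k/m]$ has size at most $t_1$ as a function of the triple. Since $x$ is not memorable, each test has advantage at most $\varepsilon/q$. The payoff is the average of these tests over $k\in[m]$, which proves the claim. □

### C.3 The Risk Bounds

**Proof of (5.2).** Let $\Phi=1$ if any answer is $\bot$. Otherwise let $\Phi$ be the empirical error of $\mathcal A$'s hypothesis on the $m$ extra samples. Lemma C.1 gives (5.2).

**Proof of (5.3).** We use the standard maximal form of Hoeffding's inequality. For $N$ fixed hypotheses and $m$ i.i.d. samples, the expected largest gap between empirical and true error is at most $\sqrt{\ln(2N)/(2m)}$. If $N\le2^s(q+1)$, then $\ln(2N)\le3sq$, and (5.1) bounds this gap by $\varepsilon$.

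Let $\Phi$ be the least empirical error of $g_0,\dots,g_q$ on the extra samples. Replacing a suffix of the answers by $\bot$'s can only shrink this set of candidates, so $\Phi$ is a payoff. In the ideal experiment, $g_q$ is the actual output of $\mathcal A$. Lemma C.1 and the maximal inequality give

$$\mathbb E_{\rm real}\Big[\min_k\mathrm{err}(g_k)\Big]\le\mathrm{Risk}(\mathcal A,\mathcal T,h)+2\varepsilon. \tag{C.2}$$

It remains to analyze the selection on block $u$. Let $\nu$ be the fraction of wrong answers in that block. All queries up to its end are honest, so $\mathbb E\nu\le(1+\varepsilon)\alpha$ as in (C.1).

Let $\Delta$ be the largest gap, over $k$, between $\mathrm{err}(g_k)$ and the fraction of queries in block $u$ on which $g_k\ne h$. Condition on $\omega,\kappa,u$ and on the positions and padding of all later blocks. The candidates now depend on block $u$ only through the $s$-bit state at its end. They therefore belong to a fixed family of at most $2^s(q+1)$ hypotheses, while the queries of block $u$ remain i.i.d. Hence $\mathbb E\Delta\le\varepsilon$.

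Each candidate's rate of disagreement with the server on block $u$ is within $\nu+\Delta$ of its true error. The selected candidate thus has error at most $\min_k\mathrm{err}(g_k)+2\nu+2\Delta$. Taking expectations and using (C.2) gives (5.3). □

*Proof of Corollary 5.2.* Fix polynomial bounds $q$ and $t$ on the adversary's queries and size. Put $\varepsilon'=1/\lceil6/\varepsilon\rceil$ and $B=q+q/\varepsilon'$. Choose a polynomially bounded $m$ with $m^c\ge2Bp(d)q^3/\varepsilon'^3$. Then (5.1) holds with $\varepsilon'$, $n=Bm$ and any $s\le n^{1-c}p(d)$.

The adversaries $\mathrm{Pad}^*(\mathcal A)$ have some polynomial size $t'$ that does not depend on the server. Take a server for $n$ queries that is secure against size $t'$. Apply Theorem 5.1 with a size bound covering this server, the models and $t$, and average (5.3) over $h\leftarrow\mu$. □

## D PROOFS FROM SECTION 6 – THE FIRST BIT AND THE FULL LOG

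### D.1 Common Tools

One-way functions yield pseudorandom functions (PRFs), and pseudorandom permutations that remain secure under inverse queries (Håstad et al., 1999; Goldreich et al., 1986; Luby & Rackoff, 1988). Assume $\gamma<1/2$. Fix a constant $\beta=2^{-b}\le\gamma/4$, and let $\alpha=\beta\gamma/1000$.

**Vaults.** Both classes have the form

$$h(z,y)=\begin{cases}F_a(z,y)&z\ne0^b,\\ V(y)&z=0^b,\end{cases}$$

where $z\in\{0,1\}^b$ and $F$ is a Boolean PRF with key $a\in\{0,1\}^\lambda$. The *vault* $V$ depends on $a$ and on further independent keys. The prior draws all keys at random.

An adversary that finds $a$ achieves error at most $\beta$.

Conversely, suppose an adversary's view can be efficiently simulated from oracle access to $F_a$, indistinguishably even given $a$. A fresh test point lies outside the vault with probability $1-\beta$, and has been queried with negligible probability. Replacing $F_a$ by a random function shows that the average risk is at least $(1-\beta)/2-\mathrm{negl}(\lambda)\ge1/2-\gamma$. Each security proof below supplies such a simulation.

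**Random Scheduling.** To send $N$ prepared queries within $R$ rounds, assign each an independent uniform round and fill the unused rounds with honest queries. If two assignments collide, give up and send only honest queries. This happens with probability at most $N^2/R$. Up to that probability, against fixed functions $f_1,\dots,f_R$, each query $x$ receives $f_j(x)$ for its own independent uniform $j$.

We write $\mathbf 1_k$ for the $k$-th unit vector.

### D.2 Proof of Theorem 6.1

**Construction.** Let $L=8\lambda$. Identify $[L]$ with distinct nonzero elements of $\mathbb F=\mathrm{GF}(2^\lambda)$, and divide it into $\lambda$ groups of eight. Let $\pi,\rho_1,\dots,\rho_L$ be pseudorandom permutations of $\{0,1\}^{2\lambda}$, and let $W:\{0,1\}^{2\lambda}\to\mathbb F$ be a PRF.

For each $u\in\{0,1\}^{2\lambda}$, another PRF supplies the coins to choose two objects uniformly:

- a polynomial $p_u$ of degree at most $\lambda$ with $p_u(0)=a$;
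- one *poisoned* index in each group.

For an unpoisoned index $i$, define the address $v_{u,i}=\pi(\rho_i(u))$. For a poisoned index, overwrite the first $\lambda$ bits of $\rho_i(u)$ with zeros before applying $\pi$.

The vault consists of *cells* of length $\ell=3\lambda L$:

$$C(0,u)=\big(v_{u,i},\ p_u(i)+W(v_{u,i})\big)_{i\in[L]},\qquad C(1,v)=W(v)\text{ padded with zeros}.$$

Finally, $V(e,v,w)=\langle C(e,v),w\rangle\bmod2$ for $w\in\{0,1\}^\ell$.

**Defense.** The tripwire answers correctly until a vault query $(1,v,w)$ arrives for which $\pi^{-1}(v)$ begins with $0^\lambda$. An honest client is banned with probability at most $n2^{-\lambda}$.

For security, replace every primitive except $F_a$ by a truly random one. Strengthen the adversary by revealing the whole cell on each answered vault query. Call an address *shown* once it has appeared in a revealed cell $C(0,u)$.

Sample the permutations lazily. If $N$ addresses are shown or read in total, then the following hold except with probability $O(N^22^{-\lambda})$:

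- The $\pi$-preimage of each newly shown address differs from all earlier preimages.
- The only preimages beginning with $0^\lambda$ are those of shown poisoned addresses.

The game is therefore statistically close to a simpler one. In it, shown addresses are fresh distinct random strings, and a ban occurs exactly when a shown poisoned address is read.

If bans are switched off in this simpler game, the execution is independent of the poisoned indices. A group in which $k$ addresses are read has none of them poisoned with probability $1-k/8\le(7/8)^k$. So the adversary reads $\lambda$ distinct shown addresses without a ban with probability at most $(7/8)^\lambda$. At negligible cost, we may also ban any attempt to read a $(\lambda+1)$-st.

Now at most $\lambda$ values of each $p_u$ are unmasked. These are uniform and independent of $a$, and the remaining values are hidden by unread pads. All masked shares and pads in the view can thus be sampled uniformly, which gives the required simulation.

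**Attack.** To *read* a cell $(e,v)$, do the following for each $k\in[\ell]$. Query $\lambda$ independent pairs $(e,v,w)$ and $(e,v,w+\mathbf 1_k)$, with $w$ uniform, and take the majority of their XORs.

The adversary reads $C(0,u)$ for a uniform $u$ in the first half of the game. In the second half, it reads the $L$ cells whose addresses it found. Each half contains at most $N=2\lambda\ell L$ prepared queries, randomly scheduled over $\lambda N^2$ rounds.

Call a cell $(e,v)$ *bad* for the server's key if the answer to $(e,v,w)$ is wrong with probability above $1/8$. The probability is over a uniform $w$ and a uniform round in the half where cells of type $e$ are read. By Hoeffding's inequality, a cell that is not bad is misread with probability at most $\ell\exp(-\lambda/8)$.

Each half has expected error rate at most $2\alpha$, and the cells of each type carry mass $\beta/2$. A uniform cell of either type is thus bad with probability at most $32\alpha/\beta$.

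For every $h$, each of $u,\pi(\rho_1(u)),\dots,\pi(\rho_L(u))$ is uniform and independent of the server's key. By Markov's inequality, more than $\lambda=L/8$ of the cells $(1,\pi(\rho_i(u)))$, counted by index $i$, are bad with probability at most $256\alpha/\beta$.

Hence, except with probability $288\alpha/\beta+o(1)$, the adversary obtains $p_u(i)$ correctly at all indices other than the $\lambda$ poisoned ones and at most $\lambda$ bad ones. Reed–Solomon decoding recovers a polynomial of degree at most $\lambda$ from $8\lambda$ values with fewer than $7\lambda/2$ errors. The adversary therefore finds $a$, and its risk is at most $\beta+288\alpha/\beta+o(1)\le\gamma$. □

### D.3 Proof of Theorem 6.2

**Construction.** For a Boolean PRF $W$, a bit $e$ and $w\in\{0,1\}^\lambda$, let

$$V(e,w)=W(w)+e\langle a,w\rangle\bmod2.$$

**Defense.** The server's key is a pairwise independent hash $\phi:\{0,1\}^\lambda\to[s]$, and its state is an initially empty table of $s$ marks. On a vault query $(e,w)$, it returns $0$ if position $\phi(w)$ is marked. Otherwise it marks that position and answers correctly. It answers all other queries correctly.

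An honest query receives a wrong answer with probability at most $n(1/s+2^{-\lambda})$. Each $w$ is answered truthfully at most once, and the decision to do so does not use $a$. After $W$ is replaced by a random function, the truthful vault answers are independent uniform bits. This gives the simulation.

**Attack.** The labels of the four queries $(e,w)$ and $(e,w+\mathbf 1_k)$, for $e\in\{0,1\}$, have XOR equal to $a_k$. For each $k$, the adversary $\mathcal A$ takes a majority over $\lambda$ such quadruples with independent uniform $w$. It schedules these $N=4\lambda^2$ queries randomly over $q=\lambda N^2$ rounds.

Run $\mathrm{Pad}(\mathcal A)$ with a constant $\varepsilon\le\beta\gamma/20$ and $m=2sq^3/\varepsilon^3$. Then $n=s\cdot p(\lambda)$ for a fixed polynomial $p$. Let $\mathcal T$ be the tripwire from Theorem 5.1.

Each query of $\mathcal A$ is independent of the key of $\mathcal T$, and its law is pointwise at most $(2/\beta)\mathcal D$. A ban therefore has probability at most $2\varepsilon/\beta$.

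Let $\nu$ be the error rate of $f_j$ on the vault, averaged over $j$. Since $\mathbb E\nu\le2\alpha/\beta$, we have $\nu\le1/16$ except with probability $32\alpha/\beta$. In that case, each quadruple of values returned by the $f_j$ has the correct XOR with probability at least $1-4\nu\ge3/4$. All majorities are then correct with probability $1-o(1)$.

By (5.2), the risk against the real server is at most

$$\beta+32\alpha/\beta+4\varepsilon/\beta+\varepsilon+o(1)\le\gamma.\qquad\square$$

## E PROOFS FROM SECTION 7 – EXAMPLE OF AN UNCONDITIONAL ATTACK

*Proof of Theorem 7.1.* Let $\theta=1/\lceil(K+8)/\varepsilon\rceil$. We first describe an adversary $\mathcal A$ against fixed functions $f_1,\dots,f_q:\{0,1\}^d\to\{\pm1\}$, whose average we denote by $\bar f$. It is a non-adaptive implementation of the algorithm of Kushilevitz & Mansour (1993).

**Estimating the spectrum.** Let $\chi_a(x)=(-1)^{\langle a,x\rangle}$ and $c_a=\mathbb E[\bar f\chi_a]$. The *weight* of a prefix $a\in\{0,1\}^k$ is

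$$\sum_{a'\in\{0,1\}^{d-k}}c_{aa'}^2=\mathop{\mathbb E}_{x,x'\leftarrow\{0,1\}^k,\ z\leftarrow\{0,1\}^{d-k}}\big[\bar f(xz)\,\bar f(x'z)\,\chi_a(x+x')\big].$$

Prepare $N_0$ independent pairs $(xz,x'z)$ for each $k\in[d]$, and $N_0$ independent uniform points. Schedule them as in Section D.1, with $q=\mathrm{poly}(d,N_0,1/\theta)$ large enough that a collision has probability at most $\theta$. Up to this probability, the answers are independent given the queries, with means given by $\bar f$.

Take $N_0=\mathrm{poly}(d,1/\theta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\theta$ the empirical estimates of *all* weights and coefficients are accurate to within $\theta^3/10$.

Search the tree of prefixes, keeping those with estimated weight at least $\theta^2/2$. Abort if more than $3/\theta^2$ survive on one level. When the estimates are accurate, each survivor has weight at least $\theta^2/3$, so Parseval's identity rules out an abort. Also, every $a$ with $|c_a|\ge\theta$ survives.

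Let $g$ be the sum of the surviving characters with their estimated coefficients. Every Fourier coefficient of $g-\bar f$ has magnitude at most $\theta$, and $\|g\|_2^2\le1+\theta$. Thus $\langle g,h\rangle\ge\langle\bar f,h\rangle-K\theta$, and

$$\tfrac12\|g-h\|_2^2\le1-\langle\bar f,h\rangle+(K+1)\theta=\frac2q\sum_{j=1}^q\mathrm{err}(f_j)+(K+1)\theta. \tag{E.1}$$

**Rounding.** Following Blum et al. (1994), predict the label $y\in\{\pm1\}$ with probability
$$\frac{(1+yg(x))^2}{2(1+g(x)^2)}.$$
This errs at $x$ with probability at most $\frac12(g(x)-h(x))^2$, so (E.1) bounds its error.

**Transfer.** Run $\mathrm{Pad}(\mathcal A)$ with $\theta$ in place of $\varepsilon$ and $m=2sq^3/\theta^3$. Each query of $\mathcal A$ is uniform and independent of the tripwire's key, so a ban has probability at most $\theta$. Accounting for bans, collisions and inaccurate estimates, item 1 of Theorem 5.1 and (E.1) give

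$$\mathrm{Risk}(\mathcal A,\mathcal T,h)\le2(1+\theta)\alpha+(K+4)\theta.$$

By (5.2), the risk against the real server is at most $2\alpha+(K+8)\theta\le2\alpha+\varepsilon$. □
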